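# Optimal treatment regimes without positivity in latent-state models with irregular visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for estimating an optimal treatment regime from observational data usually require positivity: every treatment must be possible after every history. This fails when clinicians follow a protocol. We show that positivity is unnecessary in a class of latent-state models when visit times are irregular. The latent health state is a finite, irreducible Markov chain in continuous time, and treatment acts only on its rates. Measurements have autoregressive densities that are bounded above and below and differ across states. The gaps between visits are bounded and have a bounded conditional density. Treatment may follow any unknown rule based on the observed history, including a deterministic rule with unbounded memory.

Suppose a treatment is given at a fraction $p$ of $N$ visits, not counting short segments at the ends of each record. For finite-dimensional measurement models, maximum likelihood estimates its transition rates with error $O\{(\log N/(Np^{\kappa}))^{1/2}\}$, uniformly over assignment rules. If the measurement likelihood ratios have a bounded joint density and the gaps are bounded below, then $\kappa=3$, and this exponent is sharp. When every treatment is used, we obtain regret bounds for discounted and average utility. With equally spaced visits, by contrast, unlimited data may fail to reveal which of two treatments is better.

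## 1 Introduction

A treatment regime recommends a treatment at each clinic visit using the information accumulated on the patient (Robins, 1986; Murphy, 2003). In chronic illness the number of decisions is indefinite, and estimation of a good regime typically relies on a Markov model (Ertefaie and Strawderman, 2018; Luckett et al., 2020). Xu et al. (2020) argued that in bipolar depression the Markov property belongs to an unobserved mood state. They modeled this state as a continuous-time chain measured with error at irregular visits, and estimated an optimal regime from its posterior distribution, the information state.

Their motivation was an observational study in which no two patients shared a treatment history. Their theory nevertheless assumes that every treatment has probability bounded away from zero in every information state (their condition (C7)). It also assumes that the latent model is identifiable with nonsingular Fisher information (their (B7) and (B8)). The first assumption is hard to defend in routine care, where symptoms rule treatments in or out. We show that the others are not innocuous either: when treatment is a function of symptoms, the latent model can be unidentified.

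Without a model, failures of positivity lead to a change of estimand or to bounds (Petersen et al., 2012; Kennedy, 2019; Cao, 2026). In adaptive control it is classical that feedback may reveal only the closed-loop dynamics (Borkar and Varaiya, 1979). Guarantees for partially observable Markov decision processes rely on randomized or exploratory actions, often with rank conditions on the measurements (Azizzadenesheli et al., 2016; Liu et al., 2022; Hu and Wager, 2023), or assume that the data cover the relevant actions and beliefs (Zhang and Jiang, 2025). History-dependent assignment can make evaluation exponentially hard (Luo et al., 2026).

The closest positive results we know are those of Eckles et al. (2020) and Russo et al. (2025). The former use measurement noise of known law as a source of randomization in a single threshold decision. The latter learn transitions under deterministic policies when the measurement model is known and of full rank.

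We show that, in a model of the type proposed by Xu et al. with bounded measurement densities, positivity can be replaced by a count of how often each treatment was given. The measurement model is unknown and need not have full rank; a single binary symptom can suffice for any fixed number of states. The primary contributions are:

1. a proof that no assignment rule based on the observed history can confine the information state to a neighborhood of a hyperplane;
2. finite-sample error bounds, uniform over all such rules, for the latent model and the values of regimes;
3. examples showing that irregular visits cannot be dispensed with, and that the effective sample size for a treatment can be as small as $Np^3$.

Thus the irregular timing that complicates the analysis of observational records is also what makes them informative about regimes that nobody followed.

The first result is a controlled counterpart of the regularity theorem of Guivarc'h (1990) for products of independent random matrices. Our proofs use the inequality of Nazarov (1993), the idea that repeated measurements identify a mixture (see Vandermeulen and Scott, 2019), and standard martingale bounds for likelihoods (van de Geer, 1995).

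In Section 2, we introduce the model. In Section 3, we define the estimator. In Section 4, we state its properties, and in Section 5 we give lower bounds. Section 6 concludes. Proofs are in the Appendices.

## 2 Setup and preliminary results

We observe $n$ patients for $J$ visits each and write $N\triangleq nJ$. The patient index is suppressed. At visit $j$, a measurement $X^j$ is taken in a standard Borel probability space $(\mathcal X,\upsilon)$. A treatment $A^j\in\{1,\ldots,L\}$ is then assigned, and the next visit occurs after a gap $\Delta^j\in(0,1]$. We take $X^0=x^\circ$ to be a fixed point.

Let $H^j$ be the record up to and including $X^j$. Let $\mathcal G^j$ be generated by $(H^j,A^j,\Delta^j)$ and the complete records of all earlier patients; $\mathcal G^0$ contains only the latter. The latent state at visit $j$ is $M^j$. Fix an integer $K\ge2$ and a constant $c\in(0,1/2]$. We assume the following.

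- **(A1)** Given everything observed or latent that precedes it, $M^1$ has law $\mu$; $X^j$ has $\upsilon$-density $f_{M^j}(\cdot\mid X^{j-1})$; and the law of $M^{j+1}$ is row $M^j$ of $\exp\{\Delta^jQ(A^j)\}$.
- **(A2)** Given $\mathcal G^{j-1}$ and $X^j$, the pair $(A^j,\Delta^j)$ is independent of the latent states so far.
- **(A3)** Given $\mathcal G^{j-1}$, $X^j$ and $A^j$, the gap $\Delta^j$ has a Lebesgue density bounded by $1/c$.

Assumption (A2) excludes unmeasured confounding. The assignment rule is otherwise arbitrary: it may be unknown, deterministic, and different for each patient. Assumption (A3) says that visits are irregular. It allows appointments to be scheduled from the history, provided they are kept with some jitter. Short gaps need not occur.

The parameter space $\Theta$ consists of the models $\theta=(\mu,\{f_m\},\{Q(a)\})$ with between $2$ and $K$ latent states that satisfy the following conditions.

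- **(B1)** Each $f_m$ belongs to a specified class $\mathcal F$ of transition densities with values in $[c,1/c]$.
- **(B2)** $\|f_m-f_l\|\ge c$ for $m\ne l$.
- **(B3)** Each $\mu_m\ge c$. Each rate matrix $Q(a)$ is irreducible, and its nonzero off-diagonal entries lie in $[c,1/c]$.

Here $\|\cdot\|$ is the $L^2$ norm under the appropriate power of $\upsilon$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix. Condition (B1) covers questionnaire scores with unrestricted positive transition tables and truncated Gaussian autoregressions. It does not cover untruncated Gaussian measurements. The number of states need not be known.

Let $F(x,y)\triangleq\operatorname{diag}\{f_m(y\mid x)\}$. The conditional laws of $M^j$ just before and just after the measurement are the row vectors $\beta^j$ and $B^j$, given by $\beta^1=\mu$ and
$$
\lambda^j(y)\triangleq\beta^jF(X^{j-1},y)\mathbf 1,\qquad
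B^j=\frac{\beta^jF(X^{j-1},X^j)}{\lambda^j(X^j)},\qquad
\beta^{j+1}=B^je^{\Delta^jQ(A^j)}.
$$
The function $\lambda^j\in[c,1/c]$ is the predictive density of $X^j$.

Given $\mathcal G^{j-1}$, the measurements, treatments and gaps $(\mathbf x,\mathbf a,\mathbf t)$ of the next $q$ visits have law
$$
\mathcal L_\theta(\mathbf x,\mathbf a,\mathbf t)\,W_{\mathbf x}(d\mathbf a,d\mathbf t)\,\upsilon^q(d\mathbf x),\qquad
\mathcal L_\theta\triangleq\beta^j\prod_{i=1}^q\big\{F(x_{i-1},x_i)e^{t_iQ(a_i)}\big\}\mathbf 1, \tag{1}
$$
where $x_0=X^{j-1}$. The probability measure $W_{\mathbf x}$ is obtained by feeding the fixed sequence $\mathbf x$ to the assignment rule. It does not depend on $\theta$, and by (A3) it has density at most $c^{-q}$ in $\mathbf t$ for each $\mathbf a$. The factor $\mathcal L_\theta$ is a product of $q$ predictive densities, so it lies in $[c^q,c^{-q}]$.

A regime $\pi$ is any rule for choosing $(A^j,\Delta^j)$ from $H^j$; it need not satisfy (A3). Given utilities $U^j\in[0,1]$ determined by $(H^j,A^j)$, we consider
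$$
V_{\rm dis}(\pi;\theta)\triangleq\mathbb E^\pi_\theta\sum_{j\ge1}\gamma^{j-1}U^j,\qquad
V_{\rm ave}(\pi;\theta)\triangleq\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi_\theta\sum_{j=1}^TU^j,
$$
where $\gamma\in(0,1)$. Throughout, $C$ and $c_1$ are positive constants that depend only on $(K,L,c)$ and may change from line to line.

## 3 Estimation of the latent-state model

By (1), the assignment rule factors out of the likelihood. The remaining part of the log likelihood is
$$
\ell(\theta)\triangleq\sum\log\lambda^j(X^j),
$$
where unlabelled sums run over all patients and visits. No propensities are estimated.

Let $\mathcal N(\zeta)$ be the covering number of $\mathcal F$ in the supremum norm at radius $\zeta$. Choose a level $\eta\in(0,1)$ and a radius $\zeta\in(0,1]$ with $\mathcal N(\zeta)<\infty$, and define
$$
\mathcal E\triangleq N\zeta+\log\mathcal N(\zeta)+\log\frac{2}{\zeta\eta},\qquad
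\mathcal C\triangleq\Big\{\theta'\in\Theta:\ell(\theta')\ge\sup_\Theta\ell-C_0\mathcal E\Big\}.
$$
The constant $C_0=C_0(K,L,c)$ is fixed in Appendix III. The estimator $\widehat\theta$ is any element of $\mathcal C$, for example a maximum likelihood estimator.

If $\mathcal X$ is finite, or $\mathcal F$ is a Lipschitz family with a bounded finite-dimensional parameter, then $\zeta=1/N$ gives $\mathcal E=O\{\log(N/\eta)\}$. For any totally bounded $\mathcal F$ and fixed $\eta$, one can arrange $\mathcal E=o(N)$.

## 4 Theoretical properties

### 4.1 Dispersion of the information state

A prescription of treatment $a$ carries information about $Q(a)$ only through $B^je^{\Delta^jQ(a)}$. The danger is therefore that $a$ is given only when $B^j$ lies in a proper subspace. Our first result shows that any rule doing so must give $a$ rarely. The exponent is explicit under the following optional condition.

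- **(C1)** The gaps are at least $c$. For each $x$ and for $Y\sim\upsilon$, the vector $\{f_m(Y\mid x)/f_1(Y\mid x)\}_{m\ge2}$ under the true model has a Lebesgue density bounded by $1/c$.

**Theorem 4.1.** *Assume (A1)–(A3) and $\theta\in\Theta$. There are constants $\alpha\in(0,1]$ and $C$, depending only on $(K,L,c)$, such that for every unit vector $v$, every $r\in(0,1]$ and every $j\ge s(r)\triangleq\lceil C\log(2/r)\rceil$,*
$$
P\big(|B^jv|\le r\mid\mathcal G^{j-s(r)}\big)\le Cr^\alpha .
$$
*Under (C1), one may take $\alpha=1$.*

### 4.2 Error of the estimated model

**Theorem 4.2.** *Assume (A1)–(A3) and $\theta\in\Theta$, and put $\kappa\triangleq1+2/\alpha$. There is a constant $C=C(K,L,c)$ such that, for every assignment rule, the following hold together with probability at least $1-\eta$.*

1. *The true model $\theta$ belongs to $\mathcal C$.*
2. *If $J\ge C$ and $N\ge C\mathcal E$, then every $\theta'\in\mathcal C$ has the correct number of states. After relabelling, for each $m$,*
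$$
\|f'_m-f_m\|^2\le\frac{C\mathcal E}{N},\qquad
\|\mu'_mf'_m(\cdot\mid x^\circ)-\mu_mf_m(\cdot\mid x^\circ)\|^2\le\frac{C\mathcal E}{n}.
$$
3. *In the setting of part 2, let $a$ and $p\in(0,1]$ be any pair such that*
$$
\#\{\text{visits with }A^j=a\text{ and }C\log(2/p)\le j\le J-C\}\ge pN. \tag{2}
$$
*Then*
$$
|Q'(a)-Q(a)|^2\le\frac{C\mathcal E}{Np^\kappa}.
$$

*Under (C1), $\kappa=3$.*

Condition (2) replaces positivity. It involves only an observed count and says nothing about which patients received the treatment, or why. The constants do not depend on $J$, and the bounds on $f_m$ and $Q(a)$ are informative even for a single long record.

### 4.3 Estimation and inference in the discounted utility setting

Write $\epsilon_N\triangleq\{\mathcal E/(Np^\kappa)\}^{1/2}$.

**Corollary 4.1.** *On the event of Theorem 4.2, suppose that $J\ge C$, $N\ge C\mathcal E$, and (2) holds for every treatment. Then, for all $\theta'\in\mathcal C$ and all regimes $\pi$,*
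$$
|V_{\rm dis}(\pi;\theta')-V_{\rm dis}(\pi;\theta)|\le
C\left\{\frac{(\mathcal E/n)^{1/2}}{1-\gamma}+\frac{\epsilon_N}{(1-\gamma)^2}\right\}. \tag{3}
$$

Hence, for any class $\Pi$, a maximizer of $V_{\rm dis}(\cdot\,;\widehat\theta)$ over $\Pi$ has regret at most twice the right side of (3).

The range of $\sup_{\pi\in\Pi}V_{\rm dis}(\pi;\theta')$ over $\theta'\in\mathcal C$ is a $1-\eta$ confidence set for the optimal value. Its coverage requires neither (2) nor a unique optimal regime. Under the conditions of the corollary, its diameter is at most twice the right side of (3).

### 4.4 Estimation in the average utility setting

Suppose $U^j=\mathcal U(X^j,A^j)$. Let $\Pi_G$ contain all regimes whose gaps are drawn independently from a specified law $G$ on $[c,1]$. Let $\widehat\pi\in\Pi_G$ be the regime that runs the filter of $\widehat\theta$ and acts greedily in the Bellman equation of $\widehat\theta$ with discount factor $1-1/N$.

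**Corollary 4.2.** *Under the conditions of Corollary 4.1,*
$$
\sup_{\pi\in\Pi_G}V_{\rm ave}(\pi;\theta)-V_{\rm ave}(\widehat\pi;\theta)\le C\epsilon_N .
$$

## 5 Lower bounds

In this section $K=L=2$ and $c=1/5$. We first show that (A3) cannot be dropped.

**Theorem 5.1.** *Let all gaps equal one, both in the data and in the regimes considered. There are two models satisfying (B1)–(B3) with binary measurements, a utility, and a deterministic assignment rule with the following properties.*

1. *Each treatment has marginal probability $1/2$ at every visit.*
2. *The data have the same law under both models, for all $n$ and $J$.*
3. *Every estimated regime has expected discounted regret at least $\gamma/24$ under one of the models.*

In this example the treatment effect is exactly confounded with regression to the mean. If the gaps are instead uniform on $[1-h,1]$, for any fixed $h\in(0,1)$, then Theorem 4.2 applies with $c=\min(h,1/5)$.

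One might expect the effective sample size for a treatment to be $Np$, the number of prescriptions. The next result shows that it can be of order $Np^3$.

**Theorem 5.2.** *For each $p\in(0,1/5]$ and all $n,J$, there are two models and a deterministic treatment rule satisfying (A1)–(A3), (B1)–(B3) and (C1) with the following properties.*

1. *The models have the same measurement densities.*
2. *Under both models, $p/2\le P(A^j=1\mid\mathcal G^{j-1})\le2p$.*
3. *Under one of them, any given estimator of $Q(1)$ has error at least $\frac14\min\{1,(Np^3)^{-1/2}\}$ with probability at least $1/4$.*

Thus, for finite-dimensional measurement models satisfying (C1), the dependence on $N$ and $p$ in part 3 of Theorem 4.2 cannot be improved in general, apart from the logarithm.

## 6 Conclusions

For the models considered here, records generated by any unconfounded protocol determine the value of every regime, provided that visits are irregular and each treatment is used in the sense of (2). The conclusion rests on the latent Markov structure and on treatment affecting the measurements only through the latent state.

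Several questions remain. Some of our constants come from compactness and are not explicit, and we do not know the best exponent $\kappa$ when (C1) fails. We have not addressed the cost of computing the estimator. Unbounded measurement densities, dropout, and visits triggered directly by the latent state are also left open.

## Appendix I: Three tools

Nazarov (1993) proved that there is an absolute constant $C_*$ with the following property. If $\varphi(t)=\sum_{i=1}^d b_ie^{z_it}$ with complex $b_i,z_i$, and $E\subset[0,1]$ has positive measure, then
$$
\max_{[0,1]}|\varphi|\le e^{\max_i|\operatorname{Re}z_i|}\{C_*/\operatorname{Leb}(E)\}^{d-1}\sup_E|\varphi| .
$$
Diagonalizable matrices are dense, so the inequality extends to $\varphi(t)=ue^{t\Gamma}v$, where $\Gamma$ is $d\times d$ with eigenvalues $z_i$.

Call a continuous function on $[0,1]^q$ *admissible* if it has this form in each variable separately, with $d\le2K$ and with the entries of $\Gamma$ bounded by $K/c$.

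**Lemma I.1.** *Let $\varphi$ be admissible. For $r>0$,*
$$
\operatorname{Leb}\{|\varphi|<r\max|\varphi|\}\le Cq\,r^{1/(2Kq)}.
$$
*If $q=1$ and $\Delta$ has density at most $1/c$ on $[0,1]$, then $|\varphi'(0)|^2\le C\,\mathbb E|\varphi(\Delta)|^2$.*

*Proof.* For $q=1$, the first claim follows from Nazarov's inequality. For general $q$, start at a maximizer and replace its coordinates, one at a time, by independent uniform variables. Each replacement multiplies $|\varphi|$ by less than $r^{1/q}$ with probability at most $Cr^{1/(2Kq)}$. A union bound proves the claim.

For the second claim, the first gives $P\{|\varphi(\Delta)|\ge c_1\max|\varphi|\}\ge1/2$. By the Cayley–Hamilton theorem, $\varphi$ solves a monic linear differential equation of order $2K$ with bounded constant coefficients. The maximum of a solution on $[0,1]$ is a norm of its initial data, and this norm is continuous in the coefficients. Compactness gives $|\varphi'(0)|\le C\max|\varphi|$. ∎

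Next, let $f,g$ be transition densities with values in $[c,1/c]$ and $\|f-g\|\ge c/2$. Write $P_f$ for the law of the chain $(Y_i)$ with transition density $f$, and put $\Lambda_q\triangleq\sum_{i=1}^q\log(f/g)(Y_i\mid Y_{i-1})$. From any starting point, the Hellinger affinity of the two-step laws is at most
$$
1-\tfrac c2\|\sqrt f-\sqrt g\|^2\le1-c^4/32 .
$$
By Markov's inequality, for every starting point and every $z\ge0$,
$$
\max\{P_f(\Lambda_q\le z),\,P_g(\Lambda_q\ge-z)\}\le e^{z/2}(1-c^4/32)^{\lfloor q/2\rfloor}. \tag{4}
$$

Finally, if $Y\in[0,1]$, then $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence, for an adapted sequence $Y_t\in[0,1]$ with conditional means $\bar Y_t$, each of the inequalities
$$
\sum Y_t\le2\sum\bar Y_t+\tau,\qquad \sum\bar Y_t\le2\sum Y_t+2\tau \tag{5}
$$
holds with probability at least $1-e^{-\tau}$.

## Appendix II: Proof of Theorem 4.1

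We find a property of a block of measurements that makes the gaps move the information state in every direction, whatever treatments are given.

For positive diagonal matrices $F_1,\ldots,F_b$, put
$$
S_{ml}(i)\triangleq\sum_{i'\le i}\log\{F_{i'}(m,m)/F_{i'}(l,l)\}.
$$
Let $R\triangleq2^KK^3+1$, and let $z=z(K,c)$ be the constant chosen in the next proof. Call the sequence *spread* if there are $R$ indices, called checkpoints, such that for every $m\ne l$ the values of $S_{ml}$ at the checkpoints differ pairwise by at least $z$.

**Lemma II.1.** *Let $F_1,\ldots,F_b$ be spread, let $Q_1,\ldots,Q_b$ satisfy (B3), and let $u,v\ne0$. Then*
$$
\varphi(\mathbf t)\triangleq uF_1e^{t_1Q_1}\cdots F_be^{t_bQ_b}v
$$
*is not identically zero on $[0,1]^b$. If the diagonal entries of the $F_i$ lie in $[c,1/c]$, then $\max|\varphi|\ge c_b|u||v|$, where $c_b>0$ depends only on $(b,K,c)$.*

*Proof.* Let $\mathcal V_0$ be the span of $u$. Let $\mathcal V_i$ be the span of the vectors $wF_ie^{tQ_i}$ with $w\in\mathcal V_{i-1}$ and $t\in[0,1]$. This is the smallest $Q_i$-invariant subspace containing $\mathcal V_{i-1}F_i$. It suffices to show that $\mathcal V_b$ is the whole space.

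Suppose it is not. The dimensions are nondecreasing, and at least $R/K$ checkpoints share a dimension $d$. Between these checkpoints, $\mathcal V_i=\mathcal V_{i-1}F_i$. So there is one subspace $\mathcal V$ with $\mathcal V_i=\mathcal VF_1\cdots F_i$ at all of them. Let $D_I$ denote the $d\times d$ minors of a basis matrix of $\mathcal V$, indexed by column sets $I$.

Fix one such checkpoint $i$. Choose the column set $I$ that gives the largest absolute minor for $\mathcal V_i$, and write a basis of $\mathcal V_i$ as $[\mathrm{Id},Z]$ with the columns $I$ first. By Cramer's rule, for $m\in I$ and $l\notin I$,
$$
|Z_{ml}|=|D_{I-m+l}/D_I|\,e^{-S_{ml}(i)}\le1 .
$$
In the corresponding block form, invariance under $Q=Q_i$ reads
$$
Q_{12}=(Q_{11}+ZQ_{21})Z-ZQ_{22}.
$$
By irreducibility, $Q_{12}$ has an entry of size at least $c$. Therefore some $|Z_{ml}|$ is at least a constant $c_2=c_2(K,c)\in(0,1)$. For this triple $(I,m,l)$,
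$$
\big|S_{ml}(i)-\log|D_{I-m+l}/D_I|\big|\le\log(1/c_2).
$$
Take $z\triangleq2\log(1/c_2)+1$. Each triple can then serve at most one checkpoint. There are at most $2^KK^2<R/K$ triples, which is a contradiction.

For the last claim, the set of permitted $(F_i,Q_i)$ and unit vectors $u,v$ is compact, and $\max|\varphi|$ is continuous and positive on it. ∎

**Lemma II.2.** *There is $b=b(K,c)$ with the following property. For every $\theta\in\Theta$ and every $Y_0$, if $Y_1,\ldots,Y_b$ are independent with law $\upsilon$, then $\{F(Y_{i-1},Y_i)\}_{i\le b}$ is spread with probability at least $1/2$.*

*Proof.* Fix $m\ne l$ and put $h(x,y)\triangleq\log(f_m/f_l)(y\mid x)$, so that $|h|\le\bar h\triangleq2\log(1/c)$. For now let $Y_0$ also have law $\upsilon$, and let $\Lambda_q=\sum_{i\le q}h(Y_{i-1},Y_i)$. Define
$$
\sigma^2\triangleq\mathbb E\operatorname{Var}(\Lambda_2\mid Y_0,Y_2).
$$

We first bound $\sigma^2$ below. By (4), there is $q_1=q_1(c)$ such that $\Lambda_{q_1}\ge\bar h+1$ has probability at least $1/2$ under $P_{f_m}$, and $\Lambda_{q_1}\le-\bar h-1$ has probability at least $1/2$ under $P_{f_l}$. Under independent sampling, each event has probability at least $c^{q_1}/2$ given $(Y_0,Y_{q_1+1})$. They force $\Lambda_{q_1+1}\ge1$ and $\Lambda_{q_1+1}\le-1$, respectively. The Efron–Stein inequality therefore gives
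$$
c^{q_1}/2\le\mathbb E\operatorname{Var}(\Lambda_{q_1+1}\mid Y_0,Y_{q_1+1})\le q_1\sigma^2 .
$$

Given the even-indexed variables, $\Lambda_{2q}$ is a sum of $q$ independent bounded terms. Its conditional variance is a sum of bounded one-dependent variables with mean $\sigma^2$. By Chebyshev's inequality, it exceeds $q\sigma^2/2$ except with probability $C/q$. The Berry–Esseen theorem now yields
$$
P(|\Lambda_{2q}|<z)\le Cq^{-1/2}.
$$

Take checkpoints $2q,4q,\ldots,2Rq$. Their increments do not involve $Y_0$. By a union bound, the sequence fails to be spread with probability at most $CR^2K^2q^{-1/2}$. Choose $q$ large and set $b=2Rq$. ∎

*Proof of Theorem 4.1.* Consider $q\ge1$ consecutive blocks of $b$ visits that end just before visit $j$, and condition on $\mathcal G^{j-qb-1}$. By (1) and Lemma II.2, each block is spread with conditional probability at least $c^b/2$. The probability that none is spread is at most $(1-c^b/2)^q$.

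On the event $|B^jv|\le r$, we have $|\Psi|\le c^{-qb-1}r$, where
$$
\Psi\triangleq\beta^{j-qb}\prod_{i=1}^{qb}\big\{F(x_{i-1},x_i)e^{t_iQ(a_i)}\big\}F(x_{qb},x_{qb+1})\,v .
$$
Fix a measurement sequence with a spread block. Fix also the treatment sequence and all gaps outside the first spread block. As a function of the remaining $b$ gaps, $\Psi$ has the form in Lemma II.1. Every matrix factor has a bounded inverse, so the two outer vectors have norm at least $C^{-q}$. By Lemmas II.1 and I.1, the set of gaps with $|\Psi|\le c^{-qb-1}r$ has Lebesgue measure at most $C^qr^{\alpha_0}$, where $\alpha_0\triangleq1/(2Kb)$.

By (1), the joint density of measurements and gaps is at most $C^q$ for each of the $L^{qb}$ treatment sequences. Integrating and summing, we obtain, for a constant $C_1\ge2$,
$$
P(|B^jv|\le r\mid\mathcal G^{j-qb-1})\le(1-c^b/2)^q+C_1^qr^{\alpha_0}.
$$
Take $q=\lfloor\alpha_0\log(1/r)/(2\log C_1)\rfloor$. The right side is at most $Cr^\alpha$ for some $\alpha\in(0,1]$, and $qb+1\le s(r)$ for a suitable $C$. If $q=0$, then $r\ge c_1$ and the claim is trivial.

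Now assume (C1). All entries of $\beta^j$ are at least $c_1$, so $w\triangleq(\beta^j_mv_m)_m$ has norm at least $c_1$. Put $\xi_m\triangleq(f_m/f_1)(X^j\mid X^{j-1})$. The event $|B^jv|\le r$ implies
$$
\Big|w_1+\sum_{m\ge2}w_m\xi_m\Big|\le r/c^2 .
$$
Given $\mathcal G^{j-1}$, the vector $(\xi_m)_{m\ge2}$ has bounded support and bounded density. If all $|w_m|$ with $m\ge2$ are below a sufficiently small constant, the event is empty for $r$ below a constant. Otherwise it confines this vector to a slab of width $Cr$. In both cases its probability is at most $Cr$. ∎

## Appendix III: Proof of Theorem 4.2

Primes denote quantities computed under a second model $\theta'\in\Theta$. Setting every gap to zero in (1) freezes the latent state and removes the treatments. What remains is a mixture of Markov chains, and we first show that such a mixture determines its components stably.

**Lemma III.1.** *There is $k=k(K,c)$ with the following property. For any $x_0$ and any probability vectors $\beta,\beta'$, put*
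$$
\delta\triangleq\Big\|\sum_m\beta_m\prod_{i=1}^kf_m(x_i\mid x_{i-1})-\sum_l\beta'_l\prod_{i=1}^kf'_l(x_i\mid x_{i-1})\Big\|.
$$
*Then, for every $m$:*

1. *$\beta_m\min_l\|f_m-f'_l\|\le C\delta$;*
2. *if $\|f_m-f'_l\|<c/2$, then*
$$
\|\beta_mf_m(\cdot\mid x_0)-\beta'_lf'_l(\cdot\mid x_0)\|\le C(\delta+\|f_m-f'_l\|).
$$

*Proof.* Fix $m$ and $x_1$. Let $\delta(x_1)$ be the norm of the displayed difference in $(x_2,\ldots,x_k)$. Call a transition density of either model *far* if its distance from $f_m$ is at least $c/2$. By (B2), all are far except $f_m$ and at most one $f'_l$.

We construct a function $\Phi$ of a path started at $x_1$, with $|\Phi|\le1$, that removes all far densities. For a transition density $g$, define the signed measure
$$
\nu_g\triangleq\mathbb E_g[\Phi;\ \text{endpoint}\in\cdot\,].
$$
Begin with a path of length zero and $\Phi=1$.

Suppose $g$ is far and $\nu_g\ne0$. Extend the path from its endpoint $Y_0$ by $Y_1,\ldots,Y_{q+1}$. By (4), we can choose $q=q(c)$ so that the event $S\triangleq\{\Lambda_q>0\}$, formed from the pair $(f_m,g)$, satisfies $P_g(S)\le c^2/4$ and $P_{f_m}(S^c)\le c^2/4$ from every start. Let $\chi$ be the sign of $\nu_g$. Multiply $\Phi$ by
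$$
1_S-\omega(Y_{q+1})\chi(Y_0)1_{S^c},\qquad
\omega(y)\triangleq\frac{\int\mathbb E_g\{1_S\,g(y\mid Y_q)\mid Y_0=x\}\,\nu_g(dx)}{\int\mathbb E_g\{1_{S^c}\,g(y\mid Y_q)\mid Y_0=x\}\,|\nu_g|(dx)} .
$$
Since $g\in[c,1/c]$, we have $|\omega|\le1$. The new $\nu_g$ is zero by the choice of $\omega$. Measures that were already zero remain zero by the Markov property. The new $\nu_{f_m}$ has density at least $c(1-c^2/4)-c/4\ge c/2$ times its previous mass, so it remains a positive measure.

At most $2K$ such extensions are needed. Take $k\triangleq2K(q+1)+3$, and extend the path without changing $\Phi$ until its endpoint is $x_{k-1}$. Then $\nu_{f_m}$ has a density $\nu\ge c_1$. Let $\nu'$ be the corresponding density for the near $f'_l$, if there is one.

Write $w\triangleq\beta_mf_m(x_1\mid x_0)$ and $w'\triangleq\beta'_lf'_l(x_1\mid x_0)$. Multiply the difference of mixtures by $\Phi$ and integrate out $x_2,\ldots,x_{k-2}$, and then also $x_k$. Jensen's inequality gives
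$$
\|w\nu(x)f_m(y\mid x)-w'\nu'(x)f'_l(y\mid x)\|\le\delta(x_1),\qquad
\|w\nu-w'\nu'\|\le\delta(x_1).
$$
If there is no near density, the primed terms are absent and $w\le C\delta(x_1)$. Otherwise the two inequalities give $w\|f_m-f'_l\|\le C\delta(x_1)$. Since $w\ge c\beta_m$ and all distances are bounded, integrating over $x_1$ proves part 1.

For part 2, $|\int\nu-\int\nu'|$ is at most the $L^1$ distance between the two path laws started at $x_1$. Telescoping over the steps bounds this distance by $\|(f_m-f'_l)(\cdot\mid x_1)\|+C\|f_m-f'_l\|$. Hence
$$
|w-w'|\le C\big\{\delta(x_1)+\|(f_m-f'_l)(\cdot\mid x_1)\|+\|f_m-f'_l\|\big\}.
$$
Taking norms in $x_1$ completes the proof. ∎

Let $D$ be the Hausdorff distance, in $\|\cdot\|$, between the sets $\{f_m\}$ and $\{f'_l\}$. If $D<c/2$, then (B2) gives a unique matching of the states with $\|f_m-f'_m\|\le D$, and we label them accordingly.

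**Lemma III.2.** *Fix $\theta'\in\Theta$, $\tau\ge1$ and $J\ge2k$, and put $Z\triangleq\{\ell(\theta)-\ell(\theta')\}_++\tau$. With probability at least $1-Ce^{-\tau}$, we have $ND^2\le CZ$ and, if $D<c/2$,*
$$
n\sum_m\|\mu_mf_m(\cdot\mid x^\circ)-\mu'_mf'_m(\cdot\mid x^\circ)\|^2+\sum_{j\le J-k}\big|B^j\{Q(A^j)-Q'(A^j)\}\big|^2\le CZ .
$$

Here and below, sums over $j$ also run over patients.

*Proof.* We use the following consequence of (5) a bounded number of times. Suppose $Y_j\in[0,C]$ is $\mathcal G^{j+k-1}$-measurable. Splitting the visits into residue classes modulo $k$ shows that, except with probability $Ce^{-\tau}$,
$$
\sum Y_j+\tau\quad\text{and}\quad\sum\mathbb E(Y_j\mid\mathcal G^{j-1})+\tau\quad\text{are within a factor }C\text{ of each other.} \tag{6}
$$

*Step 1: prediction errors.* Let $e_j\triangleq\|\sqrt{\lambda^j}-\sqrt{\lambda'^j}\|$. The affinity of these two densities is $1-e_j^2/2$, so
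$$
\mathbb E\exp\Big[\tfrac12\{\ell(\theta')-\ell(\theta)\}+\tfrac12\sum e_j^2\Big]\le1 .
$$
Thus $\sum e_j^2\le2Z$ except with probability $e^{-\tau}$.

*Step 2: extrapolation to zero gaps.* For $j\le J-k+1$, let $\delta_j$ be the quantity in Lemma III.1 at $(X^{j-1},\beta^j,\beta'^j)$. Use (1) with $q=k$ and fix $\mathbf x$. For each $\mathbf a$, the function $\varphi_{\mathbf a}\triangleq\mathcal L_\theta-\mathcal L_{\theta'}$ of $\mathbf t$ is admissible. Its value $\varphi_0$ at $\mathbf t=0$ does not depend on $\mathbf a$. By Lemma I.1,
$$
W_{\mathbf x}\{|\varphi_{\mathbf a}(\mathbf t)|<r|\varphi_0|\}\le(L/c)^kCk\,r^{1/(2Kk)},
$$
which is at most $1/2$ for a small constant $r$. Hence $\varphi_0^2\le C\int\varphi_{\mathbf a}^2\,dW_{\mathbf x}$.

Integrate over $\mathbf x$. Each $\mathcal L$ is a product of $k$ predictive densities in $[c,1/c]$, so telescoping gives
$$
\delta_j^2\le C\int(\mathcal L_\theta-\mathcal L_{\theta'})^2\,dW_{\mathbf x}\,d\upsilon^k
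\le C\,\mathbb E\Big(\sum_{i=0}^{k-1}e_{j+i}^2\,\Big|\,\mathcal G^{j-1}\Big).
$$
By (6) and Step 1, $\sum_{j\le J-k+1}\delta_j^2\le CZ$.

*Step 3: measurement densities.* If $\Delta^{j-1}\ge c/2$, then all entries of $\beta^j$ and $\beta'^j$ are at least $c_1$, by (B3). Part 1 of Lemma III.1, applied in both directions, then gives $D\le C\delta_j$. By (A3), this event has conditional probability at least $1/2$. By (5), it occurs at no fewer than $c_1N-C\tau$ visits with $2\le j\le J-k+1$. Since $D$ is bounded, $ND^2\le CZ$.

*Step 4: information states.* Suppose $D<c/2$. Part 2 of Lemma III.1 at $j=1$, summed over patients, bounds the first term in the lemma.

The vector $\beta^jF(X^{j-1},y)$ integrates over $y$ to $\beta^j$, and its normalization at $y=X^j$ is $B^j$. The normalizing constant lies in $[c,1/c]$. Thus part 2 also gives
$$
|\beta^j-\beta'^j|^2+\mathbb E(|B^j-B'^j|^2\mid\mathcal G^{j-1})\le C(\delta_j^2+D^2).
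$$
By (6),
$$
\sum_{j\le J-k+1}\big(|\beta^j-\beta'^j|^2+|B^j-B'^j|^2\big)\le CZ .
$$

*Step 5: rates.* Put $\psi_j(t)\triangleq B^j\{e^{tQ(A^j)}-e^{tQ'(A^j)}\}$. Then
$$
\psi_j(\Delta^j)=\beta^{j+1}-\beta'^{j+1}-(B^j-B'^j)e^{\Delta^jQ'(A^j)},
$$
so Step 4 gives $\sum_{j\le J-k}|\psi_j(\Delta^j)|^2\le CZ$. The derivative of $\psi_j$ at zero is $B^j\{Q(A^j)-Q'(A^j)\}$. Apply the second part of Lemma I.1 to each coordinate, conditionally on $(\mathcal G^{j-1},X^j,A^j)$. This yields
$$
\mathbb E\big(|B^j\{Q(A^j)-Q'(A^j)\}|^2\mid\mathcal G^{j-1}\big)\le C\,\mathbb E\big(|\psi_j(\Delta^j)|^2\mid\mathcal G^{j-1}\big).
$$
Two applications of (6) finish the proof. ∎

*Proof of Theorem 4.2.* Choose a finite set $\Theta_\zeta\subset\Theta$ such that every $\theta'\in\Theta$ has a neighbor $\theta''\in\Theta_\zeta$ with the same number of states, the same zero rates, and all parameters within $C\zeta$ in the supremum norm. We can take
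$$
\log|\Theta_\zeta|\le K\log\mathcal N(\zeta)+C\log(2/\zeta).
$$

For $t\in(0,1]$, the $(m,l)$ entry of $e^{tQ}$ is of exact order $t^d$, where $d$ is the distance from $m$ to $l$ in the transition graph. Its derivatives in the nonzero rates are $O(t^d)$. Write the likelihood as a sum over latent paths. Passing from $\theta'$ to $\theta''$ changes every factor by a ratio between $e^{-C\zeta}$ and $e^{C\zeta}$. Therefore
$$
|\ell(\theta')-\ell(\theta'')|\le CN\zeta .
$$

Take $\tau=\log(C|\Theta_\zeta|/\eta)\le C\mathcal E$. With probability at least $1-\eta/2$, every $\theta''\in\Theta_\zeta$ satisfies the conclusions of Lemma III.2 and, by Markov's inequality, $\ell(\theta'')\le\ell(\theta)+\tau$. Choosing $C_0$ so that $C_0\mathcal E\ge\tau+CN\zeta$ proves part 1.

If $\theta'\in\mathcal C$, its neighbor $\theta''$ has $Z\le C\mathcal E$. When $N\ge C\mathcal E$, this forces $D<c/2$. Lemma III.2 gives part 2 for $\theta''$, and hence for $\theta'$ because $\zeta^2\le\mathcal E/N$.

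For part 3, we need a pathwise form of Theorem 4.1. For each $r\in\{1,1/2,1/4,\ldots\}$, take an $(r/2)$-net of the unit sphere with at most $(6/r)^K$ points. For each net point, apply Theorem 4.1 and (5) within each residue class of visits modulo $s(r)$. Allot total failure probability $\eta r/4$ to this value of $r$. With probability at least $1-\eta/2$, for all such $r$ and all unit vectors $v$,
$$
\#\{\text{visits with }j\ge s(r),\ |B^jv|\le r/2\}\le Cr^\alpha N+C\log(2/r)\log\{2/(r\eta)\}. \tag{7}
$$

Let $(a,p)$ satisfy (2). Choose the largest such $r$ for which the first term on the right of (7) is at most $pN/4$. Then $r\ge c_1p^{1/\alpha}$ and $s(r)\le C\log(2/p)$. The second term is at most $C\log^2(2/p)\,\mathcal E$.

If the second term exceeds $pN/4$, then $Np^\kappa\le C\mathcal E$ because $\kappa\ge3$. The claim then holds because the rates are bounded.

Otherwise, for every unit $v$, at least $pN/2$ of the visits counted in (2) have $|B^jv|>r/2$. Applying this to each column of $Q(a)-Q''(a)$ and using Lemma III.2, we obtain
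$$
c_1Np^{1+2/\alpha}|Q(a)-Q''(a)|^2\le\sum_{j\le J-k}\big|B^j\{Q(A^j)-Q''(A^j)\}\big|^2\le C\mathcal E .
$$
The same bound follows for $\theta'$. ∎

## Appendix IV: Proofs of the corollaries

*Proof of Corollary 4.1.* Run $\pi$ under both models, coupling latent states and observations for as long as possible. By Theorem 4.2, the coupling fails at $(M^1,X^1)$ with probability at most $C(\mathcal E/n)^{1/2}$.

Each latent transition adds at most $C\max_a|Q(a)-Q'(a)|$. Each later measurement adds at most $C\max_m\|f_m-f'_m\|$, because the preceding measurement has density at most $1/c$. Thus the means of $U^j$ differ by at most $C\{(\mathcal E/n)^{1/2}+j\epsilon_N\}$. Multiply by $\gamma^{j-1}$ and sum. ∎

*Proof of Corollary 4.2.* We first bound the oscillation of the fitted value function by a convexity argument in the manner of Platzman (1980). Let $\gamma=1-1/N$. Let $w(B,x)$ be the optimal discounted value under $\widehat\theta$ just after a measurement, extended homogeneously to nonnegative vectors $B$. It is a supremum of linear functions of $B$, so it is subadditive. It satisfies
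$$
w(B,x)=\max_a\Big\{\mathcal U(x,a)+\gamma\int v(Be^{t\widehat Q(a)},x)\,G(dt)\Big\},\qquad
v(\beta,x)\triangleq\int w\{\beta\widehat F(x,y),y\}\,\upsilon(dy),
$$
for probability vectors $B$. Let $S$ be the supremum of $w$ over probability vectors and measurements. Let $u$ be the uniform probability vector, and put $\bar w\triangleq\int w(u,y)\upsilon(dy)$.

Since $t\ge c$, the vectors $\beta$ that occur have entries at least $c_1$. So there is a constant $c_3\in(0,1)$ with $\beta\widehat F\ge c_3u$ and $u\ge c_3\beta\widehat F$ entrywise. Subadditivity gives
$$
v(\beta,x)\le c_3\bar w+(1-c_3)S,\qquad \bar w\le c_3v(\beta,x)+(1-c_3)S .
$$
The first inequality and the Bellman equation give $S-\bar w\le1/c_3$. The second then gives $v\ge S-c_3^{-2}$. Since $(1-\gamma)S\le1$, we conclude that $S-C\le w\le S$.

Now follow any $\pi\in\Pi_G$ under the true model, and run both filters. In Hilbert's projective metric, positive diagonal matrices are isometries, and matrices with entries in $[c_1,1]$ contract by a fixed factor $\rho<1$ (Birkhoff, 1957). The distance $d_j$ between $\beta^j$ and $\widehat\beta^j$ therefore satisfies
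$$
d_{j+1}\le\rho d_j+C\max_m|f_m-\widehat f_m|(X^j\mid X^{j-1})+C\max_a|Q(a)-\widehat Q(a)| .
$$
For $j\ge2$, the pair $(X^{j-1},X^j)$ has bounded density. It follows that $\limsup_j\mathbb Ed_j\le C\epsilon_N$, and hence that $\limsup_j\iota_j\le C\epsilon_N$, where $\iota_j\triangleq\mathbb E\int|\lambda^j-\widehat\lambda^j|\,d\upsilon$.

Put $w_j\triangleq\mathbb Ew(\widehat B^j,X^j)$. The Bellman equation and the oscillation bound give
$$
\mathbb EU^j\le w_j-\gamma w_{j+1}+C\iota_{j+1}.
$$
Under $\widehat\pi$ they also give $\mathbb EU^j\ge w_j-\gamma w_{j+1}-C\iota_{j+1}$. Averaging over $j$, every regime in $\Pi_G$ has value at most $(1-\gamma)S+C(\epsilon_N+1/N)$, while $\widehat\pi$ has value at least $(1-\gamma)S-C(\epsilon_N+1/N)$. Finally, $1/N\le C\epsilon_N$. ∎

## Appendix V: Proofs of the lower bounds

In both constructions the latent state is $\pm1$, and $\mu$ is uniform.

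*Proof of Theorem 5.1.* Code measurements and treatments as $\pm1$, and let $\upsilon$ be uniform. Given $(r,s,d)$, set $f_m(y\mid x)=1+smy$. Under treatment $a$, let the rate of jumps into state $m$ be $\frac12\log(1/r)\{1+mad/(1-r)\}$. With unit gaps,
$$
\mathbb E(M^{j+1}\mid M^j,A^j)=rM^j+dA^j .
$$

Use the rule $A^j=X^j$. By symmetry, each treatment has marginal probability $1/2$. If $M^j$ has conditional mean $y$ before the measurement $x$, its mean afterwards is $(y+sx)/(1+sxy)$. Hence $z_j\triangleq\mathbb E(X^j\mid\mathcal G^{j-1})$ satisfies $z_1=0$ and
$$
z_{j+1}=X^j\left\{r+sd-\frac{r(1-s^2)}{1+X^jz_j}\right\}.
$$
The law of the data therefore depends only on $r+sd$ and $r(1-s^2)$. These equal $3/8$ and $7/32$ for both of the choices
$$
(r,s,d)=\left(\tfrac7{24},\tfrac12,\tfrac16\right),\qquad(r,s,d)=\left(\tfrac12,\tfrac34,-\tfrac16\right),
$$
and both models satisfy (B1)–(B3) with $c=1/5$.

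Let $U^j=(1+X^j)/2$. For any regime with unit gaps,
$$
V_{\rm dis}=\frac1{2(1-\gamma)}+\frac{\gamma sd}{2(1-\gamma r)}\sum_{j\ge1}\gamma^{j-1}\mathbb EA^j .
$$
The optimal regime always gives treatment $\operatorname{sign}(d)$. Since $s|d|\ge1/12$, the regret of any regime is at least $(\gamma/24)\{1-\operatorname{sign}(d)\mathbb EA^1\}$. The first treatment of an estimated regime has the same law under both models. Its two expected regrets therefore sum to at least $\gamma/12$. ∎

*Proof of Theorem 5.2.* Let $\upsilon$ be uniform on $[-1,1]$, let $f_m(y\mid x)=1+my/2$, and let the gaps be independent and uniform on $[1/2,1]$. Under $\theta$, all jump rates equal one. Under $\theta'$, both rates for treatment 1 equal $1+\delta$, where
$$
\delta\triangleq\tfrac12\min\{1,(Np^3)^{-1/2}\}.
$$
Conditions (B1)–(B3) and (C1) hold.

Let $y_j$ and $y'_j$ be the means of $M^j$ under $\beta^j$ and $\beta'^j$. Both lie in $[-1/e,1/e]$. A measurement $x$ changes a mean $y$ to
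$$
\phi(y,x)\triangleq\frac{y+x/2}{1+xy/2}.
$$
Give treatment 1 exactly when $|X^j+2y_j|\le p/(1-y_j^2)$. This is a deterministic function of the history, and the interval lies in $[-1,1]$. Its conditional probability is $p$ under $\theta$, and $p(1-y_jy'_j)/(1-y_j^2)\in[p/2,2p]$ under $\theta'$. On this event, $|\phi(y_j,X^j)|\le p$.

On the relevant range, $|\partial_y\phi|\le\{1-1/(2e)\}^{-2}$. Each latent transition multiplies the mean by at most $1/e$. Thus
$$
|y_{j+1}-y'_{j+1}|\le0.6\,|y_j-y'_j|+\delta p\,1\{A^j=1\}.
$$
By convexity, under $\theta$,
$$
\mathbb E|y_{j+1}-y'_{j+1}|^2\le0.6\,\mathbb E|y_j-y'_j|^2+2.5\,\delta^2p^3 ,
$$
so $\mathbb E|y_j-y'_j|^2\le6.25\,\delta^2p^3$ for all $j$.

The Kullback–Leibler divergence between the predictive densities $1+xy_j/2$ and $1+xy'_j/2$ is at most their $\chi^2$ divergence, which is at most $|y_j-y'_j|^2/9$. The divergence between the laws of the data is therefore at most $N\delta^2p^3\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

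The rates for treatment 1 differ by $\delta$ under either labelling of the states. So any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of the two models. ∎
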